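# A Short Proof of Quadratic Convergence for the Newton Iteration on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owren and Welfert introduced two Newton iterations for a map $f$ from a Lie group to its Lie algebra. They proved that both converge quadratically near a zero at which the differential is invertible and locally Lipschitz, the base point of the second iteration being also near the zero. We give a short proof under the same assumptions, without the Baker–Campbell–Hausdorff formula. For the first iteration it consists of one Taylor inequality, applied to the three sides of a triangle, and it requires no estimate on the group law. The second iteration follows as a perturbation of the first. In both cases the error constant is free of the Lie bracket. For the first iteration on a finite dimensional group, the argument also gives an explicit radius of convergence.

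## 1 Motivation

An implicit integrator on a Lie group $G$ leads at every step to an equation $f(y)=0$, where $f$ takes its values in the Lie algebra $\mathfrak g$. Owren and Welfert [8] proposed two Newton iterations for such equations and proved their local quadratic convergence.

In their first iteration, a point $x=y\cdot\exp(v)$ near the solution $y$ is replaced by
$$x^+=x\cdot\exp(u)=y\cdot\exp(w).$$
The Euclidean argument shows that $u+v$ is of second order in $v$. The new error, however, is $w=\log(\exp(v)\cdot\exp(u))$. In [8] the passage from $u+v$ to $w$ is made by Lemma 2.2, whose proof majorizes the Baker–Campbell–Hausdorff (BCH) series term by term, using a recursion for the terms and an auxiliary differential equation. The second iteration requires further estimates on the differential of the exponential map.

Later work has gone in two directions. Wang and Li [10] developed a Kantorovich theory on Lie groups, based on majorizing sequences. Convergence balls are estimated there, by He, Wang and Yao [6], and by Argyros and Hilout [2]. Other authors treat general manifolds and retractions, see Absil, Mahony and Sepulchre [1, Theorem 6.3.2], Manton [7] and Sprecher [9]. The shortest argument of this kind known to us is that of [9], for critical points of three times differentiable functionals, with unspecified constants. It keeps the two stages of [8]: first an estimate in the tangent space, then a geometric lemma which transfers that estimate to the manifold. On a Lie group such a lemma can be derived from the smoothness of the product, without the full BCH series.

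We show that the transfer can be omitted altogether. The map $f$, normalized so that its differential at $y$ is the identity, is itself an approximate logarithm. To bound $w$ it is therefore enough to bound the residual at $x^+$, and this is a calculation along the single curve $t\mapsto x\cdot\exp(tu)$, on which nothing fails to commute. The vectors $w$ and $u+v$ are never compared.

The ingredients are classical. The bound on the residual is the basic step of Kantorovich's method, and is used on Lie groups in [10]. Measuring the progress of Newton's method by the residual is standard in vector spaces, see [3, Section 9.5.3] and [5], and the normalization is the usual affine covariance [5]. Our contribution is to combine these so as to obtain the step-by-step error bounds of [8], with constants that are no larger.

Section 2 fixes the notation. Section 3 recalls the algorithms and proves the only lemma we need. The convergence theorems are proved in Section 4.

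## 2 Background and Notations

Let $G$ be a Lie group whose Lie algebra $\mathfrak g$ is a Banach space with norm $\|\cdot\|$. The dimension may be infinite, except in Proposition 4.1. The identity operator on $\mathfrak g$ is written $I$.

The exponential map is a diffeomorphism from an open neighborhood $\mathcal N$ of $0\in\mathfrak g$ onto a neighborhood of the identity of $G$. We write $\log$ for its inverse, and fix $\rho>0$ such that $\mathcal N$ contains the closed ball of radius $\rho$. For $y\in G$ and $0<\sigma\le\rho$, put
$$B_\sigma(y)=\{y\cdot\exp(v):\|v\|\le\sigma\}.$$
These sets form a basis of neighborhoods of $y$. As in [8], the error of a point $y_n\in B_\rho(y)$ is
$$v_n=\log(y^{-1}\cdot y_n).$$

From Banach space calculus we use the mean value inequality, Taylor's formula, and the Neumann series: if $\|A-I\|\le\kappa<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-\kappa)$.

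## 3 The Newton iterations

### 3.1 The differential and a Taylor inequality

Let $f:G\to\mathfrak g$ be differentiable, with $f(y)=0$. For $x\in G$, the operator $\mathrm df_x:\mathfrak g\to\mathfrak g$ is the derivative at $u=0$ of $u\mapsto f(x\cdot\exp(u))$. The assumptions of [8] are:

- **(H1)** There are constants $0<\tau\le\rho$ and $\gamma\ge0$ such that
$$\|\mathrm df_{x\cdot\exp(u)}-\mathrm df_x\|\le\gamma\|u\|\qquad\text{for } x\in B_\tau(y),\ \|u\|\le\tau .$$
- **(H2)** The operator $\mathrm df_y$ is invertible, and $\|\mathrm df_y^{-1}\|\le\eta$.

We normalize by setting
$$F=\mathrm df_y^{-1}\circ f,\qquad K=\eta\gamma .$$
Then $F(y)=0$, $\mathrm dF_y=I$, and $F$ satisfies (H1) with $K$ in place of $\gamma$. When $K=0$ we read $1/K$ as $\infty$.

**Lemma 3.1** *Assume (H1) and (H2). For $x\in B_\tau(y)$ and $\|u\|\le\tau$,*
$$\|F(x\cdot\exp(u))-F(x)-\mathrm dF_x(u)\|\le\frac K2\|u\|^2. \tag{1}$$

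**Proof:** Let $\phi(t)=F(x\cdot\exp(tu))-t\,\mathrm dF_x(u)$ for $0\le t\le1$. Since $\exp((t+s)u)=\exp(tu)\cdot\exp(su)$, we have
$$\phi'(t)=(\mathrm dF_{x\cdot\exp(tu)}-\mathrm dF_x)(u).$$
Thus $\|\phi'(t)\|\le Kt\|u\|^2$, and the mean value inequality gives $\|\phi(1)-\phi(0)\|\le\frac K2\|u\|^2$. **Q.E.D.**

### 3.2 The two versions

**Version 1.** Given $y_n$, solve $\mathrm df_{y_n}(u_n)=-f(y_n)$ and put $y_{n+1}=y_n\cdot\exp(u_n)$.

**Version 2.** Fix a base point $z\in G$, and let $\tilde f(a)=f(z\cdot\exp(a))$. Starting from $a_0=\log(z^{-1}\cdot y_0)$, solve $\mathrm d\tilde f_{a_n}(b_n)=-\tilde f(a_n)$, and put $a_{n+1}=a_n+b_n$ and $y_{n+1}=z\cdot\exp(a_{n+1})$. Here $\mathrm d\tilde f$ is the ordinary derivative on $\mathfrak g$.

Neither iteration changes when $f$ is replaced by $F$.

## 4 Convergence analysis

### 4.1 The iteration on the group

**Theorem 4.1 (convergence of Version 1)** *Suppose that $f(y)=0$ and that (H1) and (H2) hold. Then, for every sufficiently small $\sigma>0$ and every $y_0\in B_\sigma(y)$,*

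- *the iterates of Version 1 are well defined and lie in $B_\sigma(y)$,*
- *$v_n\to0$, and $\|v_{n+1}\|\le\eta\gamma\|v_n\|^2$ for all $n\ge0$.*

**Proof:** Put $r=\min\left(\frac1{3K},\frac{2\tau}3\right)$, and let $x=y\cdot\exp(v)$ with $\|v\|\le r$. By (H1),
$$\|\mathrm dF_x-I\|\le K\|v\|\le\tfrac13, \tag{2}$$
so $\mathrm dF_x$ is invertible and $\|\mathrm dF_x^{-1}\|\le\frac32$. Let $u=-\mathrm dF_x^{-1}(F(x))$ and $x^+=x\cdot\exp(u)$. We apply (1) to each side of the triangle $y,x,x^+$.

• *From $x$ to $y$.* As $y=x\cdot\exp(-v)$ and $-F(x)=\mathrm dF_x(u)$, inequality (1) reads $\|\mathrm dF_x(u+v)\|\le\frac K2\|v\|^2\le\frac16\|v\|$. Hence $\|u+v\|\le\frac14\|v\|$, and
$$\|u\|\le\tfrac54\|v\|\le\tau. \tag{3}$$

• *From $x$ to $x^+$.* As $F(x)+\mathrm dF_x(u)=0$, inequality (1) reads
$$\|F(x^+)\|\le\tfrac K2\|u\|^2. \tag{4}$$

• *From $y$ to $x^+$.* For any $w$ with $\|w\|\le r$, inequality (1) at $y$ reads $\|F(y\cdot\exp(w))-w\|\le\frac K2\|w\|^2\le\frac16\|w\|$, whence
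$$\|w\|\le\tfrac65\|F(y\cdot\exp(w))\|. \tag{5}$$

By (3) and continuity, $x^+=y\cdot\exp(v)\cdot\exp(u)$ tends to $y$ as $v\to0$. So if $\sigma\le r$ is small enough and $\|v\|\le\sigma$, then $x^+=y\cdot\exp(w)$ with $\|w\|\le r$. Now (5), (4) and (3) give
$$\|w\|\le\tfrac65\cdot\tfrac K2\cdot\tfrac{25}{16}\|v\|^2\le K\|v\|^2\le\tfrac13\|v\|.$$
In particular $x^+\in B_\sigma(y)$, and both assertions follow by induction. **Q.E.D.**

**Remark 4.1** *This contains Theorem 4.3 of [8]. The constant there is $\eta\gamma\,h(3\mu\sigma)$, where $\mu$ is a bound for the Lie bracket and the BCH majorant $h$ satisfies $h(3\mu\sigma)\ge1$. (The statement in the preprint has $\beta$ in place of the $\eta$ that appears in its proof.)*

### 4.2 The iteration in the algebra

As in [8], the base point $z$ is taken near $y$. That Version 2 agrees with Version 1 up to second order terms was observed in [8, Theorem 3.1]. We prove the form of this fact that we need: the coefficient of the second order term is small when $z$ is near the current iterate.

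**Theorem 4.2 (convergence of Version 2)** *Suppose that $f(y)=0$ and that (H1) and (H2) hold. Then, for every sufficiently small $\sigma>0$ and all $z,y_0\in B_\sigma(y)$,*

- *the iterates of Version 2 are well defined and lie in $B_\sigma(y)$,*
- *$v_n\to0$, and $\|v_{n+1}\|\le\eta\gamma\|v_n\|^2$ for all $n\ge0$.*

**Proof:** If $K=0$, then (1) gives $F(z\cdot\exp(a))=F(z)+a$ for $\|a\|\le\tau$. For small $\sigma$, both $a_0$ and the zero $\log(z^{-1}\cdot y)$ of this affine map have norm less than $\tau$. Hence $y_n=y$ for all $n\ge1$. Assume from now on that $K>0$.

Let $x=y\cdot\exp(v)$, and let $r$ and $u$ be as in the preceding proof. Put $a=\log(z^{-1}\cdot x)$. Near the origin, define the smooth maps
$$P(a,b)=\log\big(\exp(-a)\cdot\exp(a+b)\big),\qquad J(a)=\partial_bP(a,0).$$
We have $P(a,0)=0$ and $P(0,b)=b$. Thus $J(0)=I$, and $J(a)$ is invertible for small $a$. Differentiating $\tilde f(a+b)=f(x\cdot\exp(P(a,b)))$ at $b=0$ gives $\mathrm d\tilde f_a=\mathrm df_x\circ J(a)$. The increment of Version 2 is therefore $b=J(a)^{-1}u$, and the next iterate is
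$$x^+=z\cdot\exp(a+b)=x\cdot\exp(p),\qquad p=Q(a,u):=P\big(a,J(a)^{-1}u\big).$$

The smooth map $Q$ satisfies $Q(a,0)=0$ and $\partial_uQ(a,0)=I$. Moreover $Q(0,u)=u$, so its second derivative $\partial_u^2Q$ vanishes at the origin. By continuity of this derivative and Taylor's formula,
$$\|p-u\|\le\tfrac K{100}\|u\|^2 \tag{6}$$
whenever $a$ and $u$ are small enough.

As $z$ and $x$ tend to $y$, the vectors $a,u,b,p$ tend to $0$ (for $u$ this is (3)), and $x^+$ tends to $y$. Take $\sigma\le r$ so small that, for all $z,x\in B_\sigma(y)$, the construction above applies, (6) holds, $\|p\|\le\tau$, $a+b\in\mathcal N$, and $x^+=y\cdot\exp(w)$ with $\|w\|\le r$.

By (3) we have $K\|u\|\le1$, so (6) gives $\|p\|\le1.01\|u\|$. We apply (1) at $x$ with increment $p$, and use $F(x)=-\mathrm dF_x(u)$, (2) and (6):
$$\|F(x^+)\|\le\|\mathrm dF_x(p-u)\|+\tfrac K2\|p\|^2\le\left(\tfrac4{300}+\tfrac{1.01^2}2\right)K\|u\|^2\le\tfrac8{15}K\|u\|^2.$$
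This takes the place of (4). With (5) and (3) it yields
$$\|w\|\le\tfrac65\cdot\tfrac8{15}\cdot\tfrac{25}{16}K\|v\|^2=K\|v\|^2\le\tfrac13\|v\|.$$
Thus $x^+\in B_\sigma(y)$. Also $a+b=\log(z^{-1}\cdot x^+)$, because $a+b\in\mathcal N$. Induction completes the proof. **Q.E.D.**

**Remark 4.2** *Theorem 4.2 of [8] asserts the existence of analytic functions $h_1,h_2$, with $h_1(0)=1$ and $h_2(0)=\frac12$, such that the error constant is*
$$\eta\big(\gamma h_1(\mu\sigma)+\|\mathrm df_y\|\,\mu\,h_2(\mu\sigma)\big).$$
*This follows from our theorem with $h_1\equiv1$ and $h_2\equiv\frac12$. The term containing the bracket turns out to be unnecessary.*

### 4.3 An explicit radius

The theorems of [8] assert only that some $\sigma$ exists, so their proof is now complete. The argument given there for Version 1 also produces a value of $\sigma$, which is at most $\min\left(\frac1{2\eta\gamma},\frac\tau2\right)$. In finite dimension we recover a ball at least as large by replacing continuity with connectedness.

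**Proposition 4.1** *Suppose that $G$ is finite dimensional, that $f(y)=0$, and that (H1) and (H2) hold. Let*
$$0<\sigma\le\min\left(\frac1{2\eta\gamma},\frac{2\tau}3\right),\qquad\kappa=\eta\gamma\sigma,\qquad c(\kappa)=\frac{2-\kappa}{4(1-\kappa)^2}.$$
*Then, for every $y_0\in B_\sigma(y)$,*

- *the iterates of Version 1 are well defined and lie in $B_\sigma(y)$,*
- *$\|v_{n+1}\|\le c(\kappa)\,\eta\gamma\|v_n\|^2\le\frac34\|v_n\|$ for all $n\ge0$.*

**Proof:** Let $x=y\cdot\exp(v)$ with $\|v\|\le\sigma$. Now $\|\mathrm dF_x^{-1}\|\le1/(1-\kappa)$, and the first side of the triangle gives
$$\|u\|\le\Big(1+\frac{\kappa}{2(1-\kappa)}\Big)\|v\|=\frac{2-\kappa}{2(1-\kappa)}\|v\|\le\tfrac32\sigma\le\tau .$$
If $x^+=y\cdot\exp(w)$ with $\|w\|\le\sigma$, the other two sides give $(1-\frac\kappa2)\|w\|\le\|F(x^+)\|\le\frac K2\|u\|^2$. Since $\kappa\le\frac12$ and $c(\kappa)\le\frac32$, it follows that
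$$\|w\|\le c(\kappa)K\|v\|^2\le\tfrac34\|v\|. \tag{7}$$

Let $S$ be the set of $x\in B_\sigma(y)$ for which $x^+\in B_\sigma(y)$. By (H1), $\mathrm dF_x$ depends continuously on $x\in B_\sigma(y)$, and hence so does $x^+$. As $B_\sigma(y)$ is compact, $S$ is closed. By (7), the points of $S$ are mapped into the interior of $B_\sigma(y)$, so $S$ is also open in $B_\sigma(y)$. Since $y\in S$ and $B_\sigma(y)$ is connected, $S=B_\sigma(y)$. Thus (7) holds at every step. **Q.E.D.**

**Remark 4.3** *For $\kappa\le\frac13$ we have $c(\kappa)<1$. In the range $\frac13<\kappa\le\frac12$, our constant need not be smaller than that of [8]. The limiting value $c(0)=\frac12$ is optimal: for $G=\mathbb R$ and $f(x)=x+\frac\gamma2x^2$, the Newton step is $x^+=\frac{\gamma x^2}{2(1+\gamma x)}$.*

## 5 Concluding remarks

The proof of Theorem 4.1 differs from the textbook proof in a vector space [4, Theorem 5.2.1] by two more applications of the same Taylor inequality. It uses the group only through its one-parameter subgroups, the fact that the sets $B_\sigma(y)$ are neighborhoods of $y$, and the continuity of the product. The only estimate on the group law in this paper is (6). It is needed for Version 2 alone, whose steps do not follow one-parameter subgroups. For that version we have not given an explicit radius.
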